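\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bP}{{\bf P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of the Mossel--Tamuz Characterization of Functions
Satisfying IIA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Mossel and Tamuz showed that a social welfare function, defined on all
  configurations of weak preferences of finitely many voters, satisfies
  Independence of Irrelevant Alternatives (IIA) exactly when it is
  clerical-dictatorial. Their proof rests on Wilson's extension of Arrow's
  theorem.

  We give a short proof from the definitions, which assumes neither Arrow's
  theorem nor Wilson's. Transitivity is written as a rule for adding vectors.
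  This rule attaches a single subset of the discrete cube to each class of
  three or more alternatives. If the subset is the whole cube then the
  function is null on the class. Otherwise any edge leaving the subset names
  a dictator, and the direction of the edge tells whether she is followed or
  reversed. An induction on the number of voters completes the proof.
\end{abstract}

\section{Introduction}

\subsection{Arrow's Theorem with Ties}
Arrow's theorem~\cite{Arrow63} concerns finitely many voters who rank three
or more alternatives, and a {\em social welfare function} (SWF) that merges
their rankings into one. Suppose that the social comparison of each pair is
determined by the voters' comparisons of that pair ({\em Independence of
Irrelevant Alternatives}, or IIA), and that unanimous strict preferences are
respected. Then some voter is a dictator. Wilson~\cite{Wilson72} removed the
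unanimity assumption. If no pair has a fixed strict social order, IIA leaves
three possibilities: a dictator, a dictator whose preferences are reversed,
and the null function, which ties everything.

These results leave open what society does when the dictator is indifferent.
Mossel and Tamuz~\cite{MT12} gave the full answer. The functions satisfying
IIA are the {\em clerical-dictatorial} ones. A fixed ranking, the ``cleric'',
splits the alternatives into classes. On a class of size two the function may
be arbitrary. On a larger class it is null or has a dictator, whose ties are
passed to a function of the same kind on the other voters.

\subsection{Where Is the Work?}
The harder half of this theorem is that IIA forces such a structure. The
proof in~\cite{MT12} builds a sequence of auxiliary functions for each
alternative, and runs a backward induction along these sequences. The
dictators come from Wilson's theorem, which is quoted. A standard short route
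to Wilson's theorem, due to Malawski and Zhou~\cite{MZ94}, shows that the
function is null, respects unanimity or reverses it, and then quotes Arrow's
theorem. So even with a brief proof of the
latter~\cite{Geanakoplos05,Yu12}, this argument has three layers: Arrow's
theorem, the reduction to it, and the recursion.

\subsection{A Direct Proof}
We replace the first two layers by one short argument, and the third by a
plain induction. For distinct alternatives $x$ and $y$, let $K_{xy}$ consist
of the real vectors $u$ such that society puts $x$ weakly below $y$ when each
voter $j$ scores $y$ higher than $x$ by $u_j$. Transitivity gives
\[
  K_{xy}+K_{yz}\subseteq K_{xz}.
\]
The cleric records which of these sets are nonempty. In a class of three or
more alternatives, the inclusion forces all of them to meet the cube
$\{-1,1\}^V$ in the same set, where $V$ is the set of voters. Either this set
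is the whole cube or an edge leaves it, and in each case one more addition
determines the outcome.

Several familiar steps disappear. We never derive a unanimity or monotonicity
property, and we need no decisive coalitions. Only the weak social preference
is tracked, so social ties need no separate case. Ties among the voters need
none either, and the same lines produce direct and inverse dictators.

\subsection{Earlier Work}
All the theorems below are due to Mossel and Tamuz, and the statement of
Lemma~\ref{lem:cube} is Wilson's; our contribution is the proof. Its closest
relative is the third proof of Arrow's theorem by
Geanakoplos~\cite{Geanakoplos05}, which assumes unanimity, shows that all
pairs are treated alike, and then finds a pivotal voter. We follow that plan
without unanimity. Pivotal voters were introduced by
Barber\`a~\cite{Barbera80}, and passing between pairs by changing one
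alternative at a time goes back to Arrow. The cleric, and the use of
Citizens' Sovereignty in place of unanimity, come from Wilson. Encoding
comparisons as points of the cube is standard~\cite{Kalai02,Mossel09}, as is
the study of Arrow's theorem through orthants of utility space~\cite{BDW84}.
Our proof of the easy direction is essentially that of~\cite{MT12}.

Wilson's theorem has further proofs by Barber\`a~\cite{Barbera03},
Miller~\cite{Miller09} and Cato~\cite{Cato10}, the last two using pivotal
voters. When all preferences are strict, the functions satisfying IIA were
characterized by Mossel~\cite{Mossel09}; see Filmus~\cite{Filmus25} for a
generalization, and Bonifacio~\cite{Bonifacio26} for a recent proof of
Arrow's theorem in that setting. Iterating Arrow's theorem to obtain a
hierarchy of dictators, under unanimity for weak preferences, is discussed by
Eisermann~\cite{Eisermann06}.

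\section{Definitions}
We use the terminology of~\cite{MT12}.
\begin{itemize}
\item $S$ is a nonempty set of alternatives. It is finite in~\cite{MT12}, but
  we will not need this.
\item $\Pi_S$ is the set of weak preferences on $S$, that is, of complete
  transitive relations. For $R\in\Pi_S$ we write $x\leq_R y$, $x<_R y$ and
  $x=_R y$ for the relation, its strict part and its indifference part.
\item $V$ is a finite set of voters. It may be empty, since the recursion
  below removes voters.
\item A configuration is an element $\bR=(R_j)_{j\in V}$ of $\Pi_S^V$.
  Deleting voter $i$ from it gives $\bR_{-i}$.
\item An SWF is a map $f:\Pi_S^V\to\Pi_S$.
\end{itemize}

\begin{definition}
  An SWF $f$ satisfies
  \begin{itemize}
  \item {\bf IIA} if $f(\bP)$ and $f(\bR)$ agree on a pair whenever $\bP$ and
    $\bR$ do;
  \item the {\bf Weak Pareto Principle (WPP)} if $x<_{f(\bR)}y$ whenever
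    $x<_{R_j}y$ for all $j\in V$;
  \item {\bf Citizens' Sovereignty (CS)} if for all $x,y\in S$ some $\bR$ has
    $x\leq_{f(\bR)}y$.
  \end{itemize}
\end{definition}

\begin{definition}
  In each item below, the condition is required for all $x$, $y$ and $\bR$.
  \begin{itemize}
  \item $f$ is {\bf null} if $x=_{f(\bR)}y$.
  \item $f$ is {\bf clerical} with cleric $C\in\Pi_S$ if $x\leq_{f(\bR)}y$
    implies $x\leq_C y$.
  \item Voter $i$ is a {\bf direct dictator} if $x\leq_{f(\bR)}y$ implies
    $x\leq_{R_i}y$, and an {\bf inverse dictator} if $x\leq_{f(\bR)}y$
    implies $y\leq_{R_i}x$. In either case $f$ is {\bf dictatorial}.
  \item A function $f$ with dictator $i$ {\bf defers} over $i$ to an SWF
    $g:\Pi_S^{V\setminus\{i\}}\to\Pi_S$ if $x=_{R_i}y$ implies that $f(\bR)$
    and $g(\bR_{-i})$ agree on $\{x,y\}$.
  \end{itemize}
\end{definition}

By contraposition, society adopts the strict preferences of a cleric or a
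direct dictator, and reverses those of an inverse dictator.

For nonempty $A\subseteq S$, the restriction $f|_A:\Pi_A^V\to\Pi_A$ is {\em
well defined} if the order that $f(\bR)$ induces on $A$ depends only on the
orders that $\bR$ induces on $A$. If $f$ satisfies IIA, then every $f|_A$ is
well defined and satisfies IIA. The next definition is recursive in the
number of voters.

\begin{definition}\label{def:cd}
  An SWF $f$ is {\bf clerical-dictatorial} if it is null, or $|S|\leq 2$, or
  it is clerical with a cleric each of whose indifference classes $A$ has the
  following two properties.
  \begin{enumerate}
  \item[(a)] $f|_A$ is well defined, and is null or dictatorial unless
    $|A|=2$.
  \item[(b)] When $f|_A$ is dictatorial, it defers over its dictator to some
    clerical-dictatorial SWF.
  \end{enumerate}
\end{definition}

\section{The Theorem}
Mossel and Tamuz~\cite{MT12} prove three characterizations, one for Arrow's
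conditions, one for Wilson's, and one for IIA alone. In all three, $V$ is
finite and $f:\Pi_S^V\to\Pi_S$ is an SWF.

\begin{theorem}[Mossel and Tamuz]\label{thm:arrow}
  Let $|S|\geq3$. Then IIA and WPP hold for $f$ exactly when $f$ has a direct
  dictator over whom it defers to a clerical-dictatorial SWF.
\end{theorem}

\begin{theorem}[Mossel and Tamuz]\label{thm:wilson}
  Let $|S|\geq3$. Then IIA and CS hold for $f$ exactly when $f$ is null, or
  has a dictator over whom it defers to a clerical-dictatorial SWF.
\end{theorem}

\begin{theorem}[Mossel and Tamuz]\label{thm:main}
  IIA holds for $f$ exactly when $f$ is clerical-dictatorial.
\end{theorem}

The last is the main theorem. We prove its two directions in turn, and then
deduce the other two statements.

\subsection{IIA $\implies$ Clerical-Dictatorial}
Let $f$ satisfy IIA and let $x\neq y$. The {\em comparison vector} of $\bR$
on $(x,y)$ has $j$th coordinate $1$, $0$ or $-1$ according as $x<_{R_j}y$,
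$x=_{R_j}y$ or $y<_{R_j}x$. Given $u\in\R^V$, take a configuration $\bR$
whose comparison vector on $(x,y)$ is the vector of signs $\sgn u$, and
declare
\[
  u\in K_{xy}\quad\iff\quad x\leq_{f(\bR)}y .
\]
By IIA the choice of $\bR$ is immaterial. Membership in $K_{xy}$ depends only
on signs, so we may rescale each coordinate by its own positive factor.
Completeness of $f(\bR)$ gives, for every $u$,
\begin{equation}\label{eq:complete}
  u\in K_{xy}\quad\text{or}\quad -u\in K_{yx}.
\end{equation}
Transitivity gives, for distinct $x,y,z$,
\begin{equation}\label{eq:add}
  u\in K_{xy}\ \text{ and }\ v\in K_{yz}\quad\implies\quad u+v\in K_{xz}.
\end{equation}
Indeed, let voter $j$ give $x,y,z$ the scores $0,\,u_j,\,u_j+v_j$, give any
other alternative the score $0$, and rank by score. Then
$x\leq_{f(\bR)}y\leq_{f(\bR)}z$, and the comparison vector on $(x,z)$ is
$\sgn(u+v)$.

\begin{lemma}\label{lem:cube}
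  If $|S|\geq3$ and $f$ satisfies IIA and CS, then $f$ is null or
  dictatorial.
\end{lemma}
\begin{proof}
  CS says that every $K_{xy}$ is nonempty. Let $Q=\{-1,1\}^V$ and
  $W_{xy}=K_{xy}\cap Q$. Throughout, $x,y,z$ denote distinct alternatives.

  \smallskip\noindent{\em The sets $W_{xy}$ coincide.} Let $u\in W_{xy}$, and
  pick $v\in K_{yz}$ with all $|v_j|<1$. Then $\sgn(u+v)=u$, so $u\in W_{xz}$
  by~\eqref{eq:add}. Thus $W_{xy}\subseteq W_{xz}$. Making the first summand
  small instead gives $W_{yz}\subseteq W_{xz}$. Both inclusions hold for all
  ordered triples, so both are equalities: changing one subscript does not
  change the set. Such changes connect all ordered pairs. From $(x,y)$ we
  reach $(y,x)$ through $(x,z)$ and $(y,z)$, and any other $(x',y')$ through
  $(x,y')$ or $(x',y)$. Call the common set $W$. It is nonempty
  by~\eqref{eq:complete}.

  \smallskip\noindent{\em If $W=Q$ then $f$ is null.} In this case $K_{xy}$
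  and $K_{yz}$ contain all vectors with no zero coordinate. Every vector is a
  sum of two of these, so $K_{xz}=\R^V$ by~\eqref{eq:add}. As this holds for
  every ordered pair $(x,z)$, the function is null.

  \smallskip\noindent{\em If $W\neq Q$ then $f$ is dictatorial.} Walk from a
  point of $W$ to a point of $Q\setminus W$, flipping one coordinate at a
  time. Some step goes from $u\in W$ to $u'\notin W$; let it flip coordinate
  $i$. We claim that
  \[
    u_iw_i\geq0\qquad\text{for all $x\neq y$ and all $w\in K_{xy}$.}
  \]
  If not, rescale $w$ so that $w_i=-2u_i$ and $|w_j|<1$ for $j\neq i$. Then
  $\sgn(w+u)=u'$. For a third alternative $z$ we have $u\in K_{yz}$,
  so~\eqref{eq:add} gives $u'\in W_{xz}=W$, a contradiction. The claim says
  that $i$ is a direct dictator if $u_i=1$, and an inverse dictator if
  $u_i=-1$.
\end{proof}

Note that the sets $K_{xy}$ themselves need not coincide. For example, if a
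dictator's ties are broken by a fixed strict order, then the zero vector lies
in just one of $K_{xy}$ and $K_{yx}$. The dictator's ties are handled by the
next lemma.

\begin{lemma}\label{lem:defer}
  An SWF $f$ with dictator $i$ satisfies IIA if and only if it defers over
  $i$ to an SWF that satisfies IIA.
\end{lemma}
\begin{proof}
  Suppose that $f$ satisfies IIA. Put $g(\bR_{-i})=f(E,\bR_{-i})$, where
  voter $i$ is given the preference $E$ that ties all alternatives. Then $g$
  is an SWF and inherits IIA. If $x=_{R_i}y$ then $\bR$ and $(E,\bR_{-i})$
  agree on $\{x,y\}$, and hence so do $f(\bR)$ and $g(\bR_{-i})$.

  Conversely, suppose that $f$ defers to $g$ and that $g$ satisfies IIA. A
  pair is settled by voter $i$ if she ranks it strictly, and by $g$
  otherwise. In both cases only the preferences on that pair are consulted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, first direction]
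  Let $f$ satisfy IIA, and assume the implication for all SWFs with fewer
  voters. Put $x\leq_C y$ if $x=y$ or $K_{xy}\neq\emptyset$. This relation is
  complete by~\eqref{eq:complete} and transitive by~\eqref{eq:add}, and it is
  a cleric for $f$ by construction.

  Let $A$ be a class of $C$. Then $f|_A$ is well defined and satisfies IIA
  and CS. It is null if $|A|=1$, and null or dictatorial if $|A|\geq3$, by
  Lemma~\ref{lem:cube}. This is property~(a). If $f|_A$ has a dictator, then
  by Lemma~\ref{lem:defer} it defers to an SWF that satisfies IIA and has one
  voter fewer. That SWF is clerical-dictatorial by induction, which is
  property~(b). No separate base case is needed, since there is no dictator
  when $V=\emptyset$.
\end{proof}

\subsection{Clerical-Dictatorial $\implies$ IIA}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second direction]
  Again assume the implication for fewer voters. IIA is automatic for null
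  functions and for functions on at most two alternatives, so let $f$ have a
  cleric as in Definition~\ref{def:cd}. A pair that meets two of its classes
  has a constant social order. A pair inside a class $A$ is ordered by
  $f|_A$, so it suffices to show that $f|_A$ satisfies IIA. If $f|_A$ is null
  or $|A|=2$, this is again automatic. Otherwise $f|_A$ is dictatorial and
  defers to a clerical-dictatorial SWF. That SWF satisfies IIA by induction,
  and Lemma~\ref{lem:defer} applies.
\end{proof}

\subsection{The Conditions of Arrow and of Wilson}
Lemma~\ref{lem:defer} and Theorem~\ref{thm:main} together show that
\begin{itemize}
\item[$(*)$] a dictatorial SWF satisfies IIA if and only if it defers over
  its dictator to a clerical-dictatorial SWF.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:arrow}]
  WPP implies CS, and it excludes both the null function and inverse
  dictators. So under IIA and WPP, Lemma~\ref{lem:cube} yields a direct
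  dictator and $(*)$ yields the deferral. Conversely, a direct dictator
  guarantees WPP, and the deferral guarantees IIA by~$(*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wilson}]
  Under IIA and CS, apply Lemma~\ref{lem:cube} and then $(*)$. Conversely,
  the null function satisfies both conditions. A dictator can force either
  strict order on any pair, which gives CS, and the deferral gives IIA
  by~$(*)$.
\end{proof}

\end{document}
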